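# The Price of Heterogeneous Pull Rates for Asynchronous Bandit Agents That Sleep

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ asynchronous agents that cooperate on one stochastic bandit and can transmit only when they pull an arm. The on-demand protocol of Chen et al. (2023) benefits from heterogeneous pull rates, but it relies on idle agents answering messages. We show that without such answers, heterogeneity has a cost. Suppose the agents make $N$ pulls in total, and none makes more than $\kappa$ times the average. For a fixed number of arms, $\Theta(M\log\kappa)$ messages are necessary and sufficient for group regret $O(\sqrt N)$. For unrestricted schedules this is $\Theta(M\log M)$, and it becomes $\Theta(M\log M\log N)$ when $N$ is unknown. For the gap-dependent regret guarantee of Chen et al. and polynomial horizons, the optimal number of messages is $M(\log M)^{1+o(1)}$. The lower bounds allow messages of any length, a global clock and shared randomness.

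## 1 INTRODUCTION

Many distributed learners are switched off between decisions. A battery-powered sensor wakes, takes measurements and sleeps again. A clinic takes part in a trial for a while and then withdraws. Messages can be left for such an agent, but it cannot answer until it returns.

Chen et al. (2023) study cooperative multi-agent multi-armed bandits (MAMAB) with arbitrary unknown pull times, and their model lets agents leave and rejoin. Under their On-Demand Communication protocol (ODC), an agent holds its observations for a peer until that peer writes to it. The traffic between two agents is then limited by the slower one. Their bounds sum over all $M^2$ pairs, and they give no lower bound on communication.

The regret analysis of ODC requires an idle agent to reply immediately. If agents instead visit one after another and fall silent, only the first buffer of each visit reaches later visitors. Routing through a server or a leader has the same difficulty, since that agent must be awake. An agent that is about to sleep must push its observations without knowing who comes next. We determine how many messages this takes.

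**Contributions.** We construct a *harmonic schedule*, on which an agent with $k$ successors makes a number of pulls proportional to about $1/k$. Reaching one successor costs it about $M/k$ messages. Every observation therefore has about the same delivery cost, and the harmonic sum produces a logarithm. This gives lower bounds that are superlinear in $M$ (Theorem 2).

We also design a Random Collector protocol (RC), which pools observations without any reply from an idle agent. Its messages have essentially the same size as those of ODC. Algorithms built on RC match the lower bounds (Theorem 1): up to constants for minimax regret, and up to powers of $\log\log M$ for gap-dependent regret.

**Prior Work.** After Chen et al., the closest work is that of X. Wang et al. (2025), who reduce the communication of asynchronous MAMAB using accuracy-adaptive on-demand exchanges or a changing leader. Asynchronous federated bandits (Li and Wang, 2022; He et al., 2022) use a server that is always available. For synchronous agents, P.-A. Wang et al. (2020) and Yang et al. (2023) obtain horizon-independent communication. Y. Wang et al. (2020) obtain near-minimax regret with a server and $O(M\log(MK))$ communication, where $K$ is the number of arms, and they prove an $\Omega(M)$ lower bound. We know of no earlier superlinear message lower bound for group regret with a fixed number of arms.

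Several ingredients are borrowed. Our decision rules are batched arm elimination (Even-Dar et al., 2006; Perchet et al., 2016), with the separate burn-in of Y. Wang et al. (2020). Meeting an unknown partner through random sets is the idea behind probabilistic quorums (Malkhi et al., 2001). Paying once per scale is familiar from depth-two superconcentrators (Radhakrishnan and Ta-Shma, 2000). That silence carries information is known from censoring sensors (Rago et al., 1996), and Lemma 3 is in the spirit of the information bounds of Barnes et al. (2020).

## 2 ASYNCHRONOUS MULTI-AGENT BANDITS WITH SLEEPING AGENTS

There are $M\ge2$ agents and $K\ge2$ arms. Each pull of arm $i$ gives an independent Bernoulli reward with mean $\mu(i)$. Let $\Delta_i=\max_{i'}\mu(i')-\mu(i)$, and let $\Delta$ be the difference between the two largest means.

A *schedule* specifies the agents that are active in each time slot. It is fixed in advance and unknown to the agents. An active agent reads all messages sent to it in earlier slots, pulls one arm, and may then send messages to any agents. An inactive agent does nothing, and its messages wait for it. Agents have shared randomness.

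Agent $j$ makes $N_j$ pulls, and $N=\sum_jN_j$. A schedule is *$\kappa$-balanced* if $N_j\le\kappa N/M$ for all $j$. Every schedule is $M$-balanced.

The group regret $R$ is the sum of the gaps of all pulled arms. The communication $C$ is the number of point-to-point messages, so a broadcast costs $M-1$. Inside asymptotic notation, logarithms are taken to be at least $1$.

An algorithm for this model also runs when idle agents are able to reply.

## 3 ALGORITHM DESIGN

We present the protocol in §3.1 and use it in two bandit algorithms in §3.2 and §3.3.

### 3.1 RC: Random Collector Protocol

RC runs one *batch* among $g\le M$ participants, who are all the agents unless stated otherwise. Its inputs are a candidate set $\mathcal C$ of arms, a target $L\ge1$, an integer $1\le H\le\lceil\log_2M\rceil$, and a rate $q\in[1/H,1]$. Put $P=\max\{L/q,M\}$. Let $u$ and $s$ be the least powers of two with $u\ge P/M$ and $s\ge P/H$.

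Each participant divides its pulls in the batch into consecutive *blocks* of sizes
$$u,\ 2u,\ 4u,\ \dots,\ s/2,\ s,\ s,\ s,\ \dots$$
A block is *completed* at its last pull and *closed* at its owner's next pull. Its *summary* lists the number of pulls and the total reward of each arm. For each size $b<s$, fresh shared coins make each participant a *$b$-collector* independently with probability $qb/s$.

**Algorithm 1: RC for an active participant**

1. Pull a uniformly random arm of $\mathcal C$.
2. On completing a block of size $b<s$, send its summary to every $b$-collector.
3. On closing a block of size $b<s$, if you are a $b$-collector, send all participants the sum of the size-$b$ summaries from earlier slots, including your own.
4. On closing a block of size $s$, send its summary to all participants with probability $q$.

A pull is *published* once a message in step 3 or 4 covers it. Step 3 messages for a given size are cumulative, so every participant can compute the summary of all published pulls. The batch ends with the first slot after which at least $L$ pulls are published. Messages carry a batch label, so a returning agent can work out which batch is current.

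**Lemma 1 (Cost of a batch).** *Suppose that $2^H\ge M$, or that no participant has more than $2^HL/M$ pulls in the schedule. Then, in expectation, the participants make at most $27P$ pulls and send at most $54qHg$ messages during the batch. The duration of the batch and the set of published pulls are independent of the arms drawn and their rewards.*

The proof is in Appendix A. Both algorithms use the following two operations.

An *$(\epsilon,\delta)$-test*, with $\epsilon\le1$, computes empirical means from at least
$$L=\lceil 8|\mathcal C|\epsilon^{-2}\ln(3K/\delta)\rceil \tag{1}$$
uniform pulls from $\mathcal C$. When it is run by RC, it uses the published pulls. To *prune* is to delete from $\mathcal C$ every arm whose empirical mean is more than $2\epsilon$ below the largest.

### 3.2 MM-RC: Minimax Elimination with RC

The inputs are a horizon guess $\hat N\ge M^2$ and a bound $\kappa\in[2,M]$. Set
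$$\epsilon_*=\sqrt{K\ln K/\hat N},\qquad \rho_1=1/\epsilon_*,\qquad \rho_{\ell+1}=\rho_\ell^{3/4}.$$
Initially $\mathcal C$ contains all arms, and agents always pull uniformly from their current candidate set. There is a stage $\ell$ for each $\rho_\ell>2$. It performs an $(\epsilon_*\rho_{\ell+1},\rho_\ell^{-2})$-test and prunes. Here we replace $|\mathcal C|$ by $K$ in (1), so the targets are deterministic. No messages are sent after the last stage.

In a *handover*, each agent taking part announces its new candidate set with probability $1/M$ after each pull. The handover ends with the first slot that contains an announcement. The announcement with the smallest sender index is adopted.

Write $\rho=\rho_\ell$. There are three kinds of stages, which occur in the following order.

- **Solo stages** ($\rho\ge M^4$). Each agent runs these alone, with its own pulls and candidate set. An agent that finishes them all joins a handover whose announcements go to everyone. When it ends, everyone adopts the announced set and proceeds.
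- **Plenary stages** (all stages of neither other kind). The test is run by RC with
$$H=\lceil\log_2\min\{M,\kappa\rho^{3/2}\}\rceil,\qquad q=\max\{1/H,\rho^{-1/4}\}.$$
- **Committee stages** ($\rho\le\sqrt M$, used only if $\kappa\le M^{1/4}$). Fresh shared coins put each agent on the stage's committee independently with probability $\rho^{-1/16}$. The committee runs RC with the same $H$ and $q$, followed by a handover. Announcements go to everyone if $\mathcal C$ has changed. Otherwise they go only to this committee and the next.

For unknown $N$, *MM-RC with restarts* performs runs $r=\lceil2\log_2M\rceil,\lceil2\log_2M\rceil+1,\dots$. Run $r$ is a fresh copy of MM-RC with $\hat N=2^r$ and $\kappa=M$. After each pull in run $r$, the puller broadcasts a restart with probability $2^{-r}$. The next run begins in the following slot.

### 3.3 AAE-RC: Active Arm Elimination with RC

Here $N\ge\max\{K,M\}$ is known, as in Theorem 1 of Chen et al. Set $H=\lceil\log_2M\rceil$ and
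$$\Lambda=\lceil\log_2N\rceil,\quad \delta_0=\frac1{8\Lambda},\quad \delta_1=\frac{\delta_0}{N^2},\quad q_0=\max\Big\{\frac1H,\frac{\ln(3K/\delta_0)}{\ln(3K/\delta_1)}\Big\}.$$
Initially $\mathcal C$ contains all arms. Stage $\ell=1,2,\dots$ has $\epsilon_\ell=2^{-\ell}$ and two steps.

1. **Screen.** Run an $(\epsilon_\ell,\delta_0)$-test by RC with rate $q_0$.
2. **Confirm.** If two of the resulting means differ by more than $6\epsilon_\ell$, run an $(\epsilon_\ell,\delta_1)$-test by RC with rate $1$, and prune using this second test.

When one arm remains, all agents pull it and communication stops.

## 4 ANALYSIS OF REGRET AND COMMUNICATION COMPLEXITY

### 4.1 Upper Bounds

**Theorem 1 (Regret and communication under RC).** *The following hold on every instance, with absolute constants.*

*(a) On every $\kappa$-balanced schedule with $N\ge M^2$, MM-RC with $\hat N=N$ has*
$$\mathbb E[R]=O\big(\sqrt{KN\log K}\big),\qquad \mathbb E[C]=O\big(M\log\kappa+M\min\{K,\log\log M\}\big).$$

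*(b) On every schedule, MM-RC with restarts has*
$$\mathbb E[R]=O\big(\sqrt{K\log K}\,(\sqrt N+M)\big),\qquad \mathbb E[C]=O(M\log M\log N).$$

*(c) On every schedule with $N\ge\max\{K,M\}$, AAE-RC has $\mathbb E[R]=O\big(M+\sum_{i:\Delta_i>0}\log N/\Delta_i\big)$ and*
$$\mathbb E[C]=O\big(M\log N+(K+\log\log N)M\log M\big).$$
*If $\Delta>0$, then also $\mathbb E[C]=O(M\log M\log(2/\Delta))$.*

The proof is in Appendix B.

**Remark 1 (Comparison with ODC).** With unit buffer thresholds and all $N_j$ large, the bound of Chen et al. for AAE-ODC is $O(KM^2\Delta^{-2}\log N)$ messages. Part (c) attains the same order of regret with $O(M\log M\log(2/\Delta))$ messages, and without replies from idle agents.

### 4.2 Lower Bounds

Let $\nu_\theta$ be the instance in which arm 1 has mean $1/2+\theta$ and all other arms have mean $1/2$. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for probability and expectation under $\nu_\theta$.

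**Theorem 2 (Necessary communication).** *Fix $K\ge2$ and $A\ge1$. There are $c>0$ and $M_0$ such that the following hold for all $M\ge M_0$ and every algorithm. Each regret hypothesis is required on all instances.*

*(a) Let $64\le\kappa\le M$ and $N\ge M^2$, both known to the algorithm. If $\mathbb E[R]\le A\sqrt N$ on all $\kappa$-balanced schedules with $N$ pulls, then one such schedule has*
$$\mathbb E_0[C]\ge cM\ln\kappa.$$

*(b) Suppose that the algorithm does not know $N$, and that $\mathbb E[R]\le A(\sqrt N+M)$ on all schedules. Then for every $N\ge M^4$, some schedule with $N$ pulls has*
$$\mathbb E_0[C]\ge cM\ln M\ln N.$$

*(c) Let $M^{10}\le N\le\exp(M^{1/4})$, with $N$ known. If $\mathbb E[R]\le A\big(M^2+\sum_{i:\Delta_i>0}\ln N/\Delta_i\big)$ on all schedules with $N$ pulls, then one such schedule has*
$$\mathbb E_0[C]\ge cM\ln M/(\ln\ln N)^2.$$

The proof is in Appendix C. The hypothesis of (c) is the guarantee that Chen et al. state for ODC with constant thresholds.

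*Table 1: Summary of results for fixed $K$, in the ranges of Theorem 2.*

| Group regret | Setting | Sufficient | Necessary |
|---|---|---|---|
| $O(\sqrt N)$ | known $N$, $\kappa$-balanced | $O(M\log\kappa)$ | $\Omega(M\log\kappa)$ |
| $O(\sqrt N+M)$ | unknown $N$ | $O(M\log M\log N)$ | $\Omega(M\log M\log N)$ |
| $O(M+\sum_i\log N/\Delta_i)$ | known $N=M^{O(1)}$ | $O(M\log M\log\log M)$ | $\Omega(M\log M/(\log\log M)^2)$ |

**Remark 2 (The logarithm needs both heterogeneity and sleep).** For bounded $\kappa$ and $K$, Theorem 1(a) uses $O(M)$ messages, however irregular the pull times are. Suppose instead that one agent can always reply. Everyone can report to it after every $\lceil L/M\rceil$ pulls, and it can broadcast once it holds $L$ observations. Such a batch takes $O(L+M)$ pulls and $O(M)$ messages. Using it in every non-solo stage gives the same regret with $O(M\log\log M)$ messages on all schedules.

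**Remark 3 (Scope of the lower bounds).** In the hard schedules, the starting time and length of every visit may be public. Only the identities of the visitors are hidden. Thus it does not help for agents to flush their buffers on departure. The ties in $\nu_0$ are also inessential, because $\mathbb E_\theta[C]\ge(1-2|\theta|)^N\mathbb E_0[C]$.

**Remark 4 (Linear budgets).** Lemma 4 with $p=\Theta(1/\log M)$ shows that $O(M)$ messages force regret $\Omega(\sqrt{N\log M/\log\log M})$ for $N\ge M^2$.

## 5 CONCLUSION AND FUTURE DIRECTION

When agents can leave or sleep, the factor $M^2$ in the communication of ODC can be reduced to $M\log M$. For minimax regret it cannot be reduced further, and the logarithm is that of the heterogeneity of the pull counts.

A gap of $(\log\log M)^3$ remains for gap-dependent regret at polynomial horizons. Our algorithms also use shared coins and a schedule that is independent of them. The optimal cost against a schedule that reacts to the messages is open.

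## A PROOF OF LEMMA 1

Condition on the history before the batch, and imagine that the batch continues to the end of the schedule. The blocks and their completion and closing times are then deterministic. Publication depends only on these times, the collector indicators and the coins of step 4. This proves the independence claim.

**Pulls.** At most $H$ sizes below $s$ occur among closed blocks. Indeed, if $2^H\ge M$, then $s\le2^Hu$. Otherwise each participant has at most $2^Hu$ pulls, whereas $H+1$ blocks of doubling sizes require $(2^{H+1}-1)u$.

For each $b<s$, order the closed size-$b$ blocks by closing time, breaking ties arbitrarily. Cut this list into *groups* of $s/b$ blocks. A full group is *eligible* if it is not the first of its size. It *succeeds* if one of its owners is a $b$-collector. When that collector closes its block, all blocks of the preceding group have been completed in strictly earlier slots. Hence a success publishes the preceding group.

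Also regard each closed size-$s$ block as an eligible group, which succeeds if it is sent in step 4. Different successes then account for disjoint sets of $s$ published pulls.

An agent owns at most one block of each size below $s$, so successes are independent. Each has probability at least $1-e^{-q}\ge q/2$. Order the eligible groups by the time their last block closes, and extend the list by fictitious independent trials with success probability $q$. Let $G$ be the index of success number $\lceil L/s\rceil$. Since $\lceil L/s\rceil\le qH+1\le2qH$, we have $\mathbb E[G]\le4H$.

Before the last slot of the actual batch, fewer than $G$ eligible groups have closed. Each size below $s$ has at most two other groups, the first one and a partial one. So closed blocks contain at most $(G+2H)s$ pulls at that time.

An agent whose closed blocks contain $x$ pulls has a next block of size at most $x+u$. It has therefore made at most $2x+u$ pulls. The last slot adds at most $M$ pulls. The expected total is at most
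$$2(4H+2H)s+Mu+M\le24P+2P+P=27P.$$

**Messages.** Fix a block of size $b$, and let $B$ be the event that the batch is still running in its completion slot. Switching a collector indicator or a step 4 coin $X$ from $0$ to $1$ can only enlarge the published set at each time. Therefore
$$\mathbb E[\mathbf 1_BX]\le\mathbb P(B)\,\mathbb E[X].$$
Step 2 thus costs at most $\mathbb P(B)\,gqb/s$ messages in expectation for this block. The same bound holds for its step 3 or step 4 messages, which also require $B$.

The sum of $b\,\mathbb P(B)$ over all blocks is at most the expected number of pulls. The expected number of messages is therefore at most $(2gq/s)\cdot27P\le54qHg$. ∎

## B PROOF OF THEOREM 1

Call a test *wrong* if it finishes and some empirical mean has error greater than $\epsilon$.

**Lemma 2.** *Given the history before it, an $(\epsilon,\delta)$-test is wrong with probability at most $\delta$. If it finishes, is not wrong, and $\mathcal C$ contains an optimal arm, then pruning keeps that arm and leaves only gaps at most $4\epsilon$.*

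*Proof.* By Lemma 1, we may condition on which pulls are used without changing their distribution. By the Chernoff bound, a given arm gets fewer than $4\epsilon^{-2}\ln(3K/\delta)$ samples with probability at most $\delta/(3K)$. Otherwise, Hoeffding's inequality bounds its error probability by $2\delta/(3K)$. A union bound gives the first claim. The second follows from the pruning threshold $2\epsilon$. ∎

### B.1 Proof of Theorem 1(a)

The hypothesis of Lemma 1 holds in each stage: either $2^H\ge M$, or $N_j\le\kappa\hat N/M\le2^HL/M$ because $L\ge\hat N\rho^{-3/2}$.

Consecutive values of $\rho$ have ratio at least $2^{1/4}$. For fixed $a>0$, sums over stages therefore satisfy
$$\sum_\ell\rho_\ell^{-a}\ln\rho_\ell=O(1),\qquad\sum_{\ell:\rho_\ell\le x}\rho_\ell^a=O(x^a).\tag{2}$$

In a handover, the first announcement takes at most $M$ pulls in expectation, and its slot contains at most $M$ more. So the agents taking part make at most $2M$ pulls and $2$ announcements in expectation.

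**Stage lengths.** We have $L=O(\hat N\rho^{-3/2}\ln\rho)$. A solo stage has at most $ML\le\rho^{1/4}L$ pulls. By Lemma 1, a plenary stage has $O(\rho^{1/4}L+M)$ pulls in expectation.

For a committee stage, put $\gamma=\rho^{-1/16}$ and $D=\kappa N/M\ge M$. Its starting time is independent of its committee, so we condition on that time. List the remaining pulls in time order, and let $X(t)$ count committee pulls among the first $t$. This is a sum of independent variables in $[0,D]$ with mean $\gamma t$. If the stage has $\tau$ pulls in total, the Chernoff bound gives
$$\mathbb P(\tau\ge t)\le e^{-\gamma t/(8D)}+\mathbb P\big(X(\tau)\ge\gamma t/2\big).$$
Summing over $t\ge1$ and using $\mathbb E[X(\tau)]\le27P+2M$ yields
$$\mathbb E[\tau]\le\frac{8D+2\,\mathbb E[X(\tau)]}{\gamma}=O\big(\rho^{1/16}(\rho^{1/4}L+D)\big).$$

**Regret.** Fix a pull. Let $B_\ell$ be the event that its candidate set was derived through a wrong stage-$\ell$ test. Then $\mathbb P(B_\ell)\le\rho_\ell^{-2}$. For solo stages, this uses the fact that the schedule and the handover coins alone determine whose tests are relevant.

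If no test before stage $\ell$ was wrong, the set entering that stage has gaps at most $4\epsilon_*\rho_\ell$. Candidate sets only shrink along a derivation. Considering the first wrong test, a pull in stage $\ell$ therefore has gap at most
$$4\epsilon_*\rho_\ell+\sum_{\ell'}4\epsilon_*\rho_{\ell'}\mathbf 1_{B_{\ell'}}.$$
After the last stage, the first term is replaced by $8\epsilon_*$.

By (2), the indicator terms and the pulls after the last stage contribute $O(N\epsilon_*)$. The solo handover contributes $O(M)$. The remaining terms contribute at most a constant times
$$\hat N\epsilon_*\sum_\ell\rho_\ell^{-3/16}\ln\rho_\ell+M\epsilon_*\sum_\ell\rho_\ell+D\epsilon_*\sum_{\text{committee stages}}\rho_\ell^{17/16}.$$
The first two sums give $O(\hat N\epsilon_*+M)$. The third is present only when $D\le NM^{-3/4}$, and it gives $O(D\epsilon_*M^{17/32})=O(N\epsilon_*)$. Since $M\le\hat N\epsilon_*$,
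$$\mathbb E[R]=O\big((N+\hat N)\epsilon_*\big).\tag{3}$$

**Messages.** We have $H=O(\log\kappa+\log\rho)$. A plenary stage costs $O(M+M\rho^{-1/4}H)$ messages. If $\kappa>M^{1/4}$, there are $O(\log\log M)=O(\log\kappa)$ plenary stages. Otherwise they satisfy $\sqrt M<\rho<M^4$, so there are $O(1)$ of them. In both cases (2) bounds their total cost by $O(M\log\kappa)$.

A committee batch costs $O(M\rho^{-1/16}H)$, which also sums to $O(M\log\kappa)$. The solo handover and all announcements addressed only to committees cost $O(M)$ together. Finally, at most $\min\{K-1,O(\log\log M)\}$ committee stages change $\mathcal C$, and each of these costs $O(M)$ more. ∎

### B.2 Proof of Theorem 1(b)

When $\kappa=M$, there are no committee stages and $2^H\ge M$. The preceding proof then gives (3) and $\mathbb E[C]=O(M\log M)$ for a schedule of any length.

Conditioned on the restart coins, each run sees a fixed schedule. Given that run $r$ starts, it has at most $2^r+M\le2^{r+1}$ pulls and $2$ restart broadcasts in expectation. Its expected regret is thus $O(\sqrt{2^rK\ln K})$, and its expected communication is $O(M\log M)$.

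A run $r$ other than the first starts with probability at most $\min\{1,N2^{1-r}\}$. Summing over $r$ proves both bounds. ∎

### B.3 Proof of Theorem 1(c)

At most $\Lambda$ stages start, since stage $\Lambda$ has a target greater than $N$. Call a stage *clean* if no earlier confirmation was wrong. Some confirmation is wrong with probability at most $\Lambda\delta_1\le N^{-2}$, so pulls after such an error contribute $O(1)$ expected regret.

**Regret.** We have $\ln(3K/\delta_0)/q_0\le\ln(3K/\delta_1)=O(\log N)$. By Lemma 1, the conditional expected regret of stage $\ell$ is
$$O\Big(4^\ell\log N\sum_{i\in\mathcal C}\Delta_i+M\max_{i\in\mathcal C}\Delta_i\Big).\tag{4}$$

Suppose stage $\ell$ finishes and no confirmation up to then is wrong. We claim that an arm with gap above $8\epsilon_\ell$ survives only if the screening test was wrong. Otherwise screening would have found a difference above $6\epsilon_\ell$, and confirmation would have removed the arm.

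Let $\ell_i$ be the first $\ell$ with $8\epsilon_\ell<\Delta_i$. Since $\delta_0\le1/8$, the claim shows that stage $\ell$ starts clean with $i\in\mathcal C$ with probability at most $\min\{1,8^{\ell_i-\ell}\}$. The contribution of arm $i$ to the first term of (4) therefore sums to $O(4^{\ell_i}\Delta_i\log N)=O(\log N/\Delta_i)$.

Let $a_\ell$ be the expectation of $\max_{i\in\mathcal C}\Delta_i$ times the indicator that stage $\ell$ starts clean. The claim gives $a_{\ell+1}\le8\epsilon_\ell+a_\ell/8$. So $\sum_\ell a_\ell=O(1)$, and the second term of (4) sums to $O(M)$.

**Messages.** Screening costs at most
$$54\Lambda q_0HM=O\big(M\log N+M\log M\log(K\log N)\big).$$
If a screening test that is not wrong triggers confirmation, then two true means differ by more than $4\epsilon_\ell$. A finished confirmation that is not wrong then removes an arm. At most one confirmation is unfinished. Hence the expected number of confirmations is at most $K+\Lambda(\delta_0+\delta_1)\le K+1$. Each costs $O(M\log M)$, which proves the first bound.

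Once $8\epsilon_\ell<\Delta$, a clean stage with no wrong test is the last stage. The expected number of stages is therefore $O(\log(2/\Delta))$. Each costs $O(M\log M)$, which proves the second bound. ∎

## C PROOF OF THEOREM 2

We first bound the information in a record that is rarely delivered, including the information in its absence. We then apply this bound to the harmonic schedule.

### C.1 Rarely delivered observations

For a random object $Y$, let $D_\theta(Y)$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathbb P_0^Y\,\|\,\mathbb P_\theta^Y)$ between its laws. For $|\theta|\le1/6$, write $\ln(1\pm2\theta)=\pm a-b$, where
$$|a|=\operatorname{artanh}(2|\theta|)\le3|\theta|,\qquad b=-\tfrac12\ln(1-4\theta^2)\le3\theta^2.$$
By the chain rule, the rewards of any $n$ adaptive pulls have divergence at most $3n\theta^2$.

**Lemma 3.** *Let $\omega$ be the reward sequence of a deterministic policy making $n\ge1$ pulls, and let $E$ be an event determined by $\omega$. Put $Y=\omega$ on $E$ and $Y=\bot$ otherwise. If $\lambda\ge1$ and $36\lambda n\theta^2\le1$, then*
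$$D_\theta(Y)\le c_1n\theta^2\big(\lambda\,\mathbb P_0(E)+e^{-\lambda}\big)$$
*for an absolute constant $c_1\ge6$.*

*Proof.* Let $\pi=\mathbb P_0(E)$. If $\pi\ge1/2$, use $D_\theta(Y)\le3n\theta^2$. Assume now that $\pi<1/2$.

Let $Z$ be the likelihood ratio $d\mathbb P_\theta/d\mathbb P_0$ of $\omega$. Put $\varphi(z)=z-1-\ln z$ and $v=\mathbb E_0[\mathbf 1_E(Z-1)]=\mathbb P_\theta(E)-\pi$. Then
$$D_\theta(Y)=\mathbb E_0[\mathbf 1_E\varphi(Z)]+(1-\pi)\,\varphi\Big(1-\frac v{1-\pi}\Big).$$
Pinsker's inequality gives $|v|\le1/4$. Also $\varphi(1+x)\le x^2$ for $|x|\le1/2$. By Cauchy–Schwarz, the second term is therefore at most
$$2v^2\le2\pi\,\mathbb E_0[\mathbf 1_E(Z-1)^2]\le\mathbb E_0[\mathbf 1_E(Z-1)^2].$$
With $V=|\ln Z|$, both $\varphi(Z)$ and $(Z-1)^2$ are at most $V^2e^{2V}$. Thus
$$D_\theta(Y)\le2\,\mathbb E_0[\mathbf 1_EV^2e^{2V}].$$

We have $\ln Z=aS-bT$, where $T$ counts pulls of arm 1 and $S$ is its number of ones minus its number of zeros. Put $W=|S|/\sqrt n$. Azuma's inequality gives $\mathbb P_0(W\ge x)\le2e^{-x^2/2}$. Let $\eta=3|\theta|\sqrt n\le1/(2\sqrt\lambda)$, so that $V\le\eta(W+1)$.

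If $W\le2\sqrt\lambda$, then $V\le3\eta\sqrt\lambda\le3/2$, and so $V^2e^{2V}\le9e^3\eta^2\lambda$. If $W>2\sqrt\lambda$, then
$$V^2e^{2V}\le\eta^2e^{-\lambda}\cdot(W+1)^2e^{W+1+W^2/4}.$$
By the tail bound, the last factor has expectation at most an absolute constant. Adding the two cases proves the lemma. ∎

### C.2 The harmonic schedule

Let $64\le\beta\le\sqrt M$ and $m=\lfloor M/2\rfloor$. For $1\le k\le m$, put $w_k=1/(k+M/\beta)$. Then
$$\sum_kw_k\ge\ln\frac{m+1+M/\beta}{1+M/\beta}\ge\ln\frac\beta2\ge\frac{\ln\beta}2.$$
For an integer $n\ge M^2$, each number $nw_k/\sum_{k'}w_{k'}$ is at least $1$. Round these numbers up or down to integers $n_k$ with sum $n$. Then $n_k\le4nw_k/\ln\beta$, and hence
$$kn_k\le\frac{4n}{\ln\beta},\qquad n_k\le\frac{\beta n}M\le\frac n{\sqrt M}.\tag{5}$$

A *sweep of size $n$* chooses distinct agents $j_m,\dots,j_1$ uniformly at random. It consists of visits $m,m-1,\dots,1$, in this order. In visit $k$, agent $j_k$ alone is active for $n_k$ slots. Expectations below include the choice of agents.

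**Lemma 4.** *There is an absolute constant $c_2>0$ with the following property. Let $M^{-1/2}\le p\le1$, and put*
$$\lambda=\ln(e/p),\qquad\theta=c_2/\sqrt{np\lambda}.$$
*Suppose that at most $pn$ pulls are followed by an independent sweep of size $n$. If the expected number of messages sent during the sweep under $\nu_0$ is at most $pM\ln\beta$, then the expected regret during the sweep is at least $n\theta/4$ under $\nu_\theta$ or $\nu_{-\theta}$.*

*Proof.* **Few observations are delivered.** Let $d_k$ be the number of messages sent in visit $k$. Let $E_k$ be the event that one of them is addressed to an agent in $\{j_{k-1},\dots,j_1\}$.

Given the execution through visit $k$, this set is uniform among the agents that have not yet visited in this sweep. There are at least $M/2$ such agents. Therefore $\mathbb P_0(E_k)\le(2k/M)\,\mathbb E_0[d_k]$, and (5) gives
$$\sum_kn_k\mathbb P_0(E_k)\le\frac{8n}{M\ln\beta}\sum_k\mathbb E_0[d_k]\le8pn.\tag{6}$$

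**Every visitor has little information.** Let $U$ consist of the whole schedule, all private and shared coins, and all rewards before the sweep. Let $\omega_k$ be the rewards of visit $k$. Put $Y_k=\omega_k$ on $E_k$ and $Y_k=\bot$ otherwise.

By induction, $(U,Y_m,\dots,Y_{k+1})$ determines the memory and incoming messages of $j_k$ when its visit starts. This is because a visit with value $\bot$ sends nothing to later visitors, and inactive agents relay nothing. Given this tuple, visit $k$ follows a deterministic policy with fresh rewards, and $E_k$ is determined by $\omega_k$.

Choose $c_2$ with $(6+9c_1)c_2^2\le1/8$. Since $n_k\le pn$, we have $36\lambda n_k\theta^2\le36c_2^2\le1$. So Lemma 3 applies conditionally to each visit.

Let $O_k=(U,Y_m,\dots,Y_{k+1},\omega_k)$. The chain rule and (6) give
$$\begin{aligned}
D_{\pm\theta}(O_k)&\le3\theta^2(pn+n_k)+c_1\theta^2\sum_{k'>k}n_{k'}\big(\lambda\,\mathbb P_0(E_{k'})+e^{-\lambda}\big)\\
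&\le(6+9c_1)\,\theta^2np\lambda\le\tfrac18.
\end{aligned}$$

**Regret.** The fraction $F_k$ of pulls of arm 1 in visit $k$ is a function of $O_k$. By Pinsker's inequality, $|\mathbb E_{\pm\theta}[F_k]-\mathbb E_0[F_k]|\le1/4$. The regrets of this visit under the two instances therefore sum to
$$\theta n_k\big(1-\mathbb E_\theta[F_k]+\mathbb E_{-\theta}[F_k]\big)\ge\theta n_k/2.$$
Summing over $k$ proves the lemma. ∎

### C.3 Proof of Theorem 2(a)

A regret guarantee for every schedule in a class also holds for a random schedule from that class. A message lower bound for the random schedule holds for at least one realization. We use both facts in all three parts.

Choose a constant $p=p(A)\in(0,1)$ so small that
$$\frac{c_2}{4\sqrt{p\ln(e/p)}}>3A.\tag{7}$$
Take $M$ large enough that $\sqrt M\ge\max\{64,1/p\}$. Use one sweep of size $N$ with $\beta=\min\{\kappa,\sqrt M\}$. By (5), it is $\kappa$-balanced.

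By (7), the regret in Lemma 4 exceeds $A\sqrt N$. Hence $\mathbb E_0[C]>pM\ln\beta\ge\frac p2M\ln\kappa$. ∎

### C.4 Proof of Theorem 2(b) and (c)

Take $\beta=\sqrt M$. Given $p\in[M^{-1/2},1]$, let $Q=\lceil1/p\rceil+1$. Concatenate independent sweeps of sizes $Q^r\lceil\sqrt N\rceil$ for $r=0,1,\dots$, as long as the size is at most $N/2$. Then pad the schedule to $N$ pulls.

There are $\Omega(\ln N/\ln(e/p))$ sweeps. Each has size $n\ge\sqrt N\ge M^2$ and is preceded by at most $n/(Q-1)\le pn$ pulls. Suppose the regret hypothesis rules out the conclusion of Lemma 4 for every sweep. Then each sweep costs more than $pM\ln\beta$ messages under the same instance $\nu_0$, and so
$$\mathbb E_0[C]=\Omega\Big(\frac{p\,M\ln M\ln N}{\ln(e/p)}\Big).\tag{8}$$

**Part (b).** Use the constant $p$ from (7). Since the algorithm does not know $N$, its guarantee applies to the schedule truncated after any sweep. The regret in a sweep of size $n$ is thus at most $A(\sqrt{2n}+M)\le3A\sqrt n<n\theta/4$. Now (8) gives the claim.

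**Part (c).** Use
$$p=\frac{c_2^2}{32AK\ln N\ln\ln N}.$$
For large $M$, the range of $N$ ensures $p\ge M^{-1/2}$ and $\lambda\le2\ln\ln N$. Hence
$$n\theta^2=\frac{c_2^2}{p\lambda}\ge16AK\ln N,$$
which gives $n\theta/8>AK\ln N/\theta$. Moreover, $p\lambda\le1$ and $n\ge M^5$ give $n\theta/8\ge c_2M^{5/2}/8>AM^2$ for large $M$.

Adding these inequalities shows that $n\theta/4$ exceeds the regret allowed under $\nu_{\pm\theta}$. Therefore (8) applies and gives $\mathbb E_0[C]=\Omega(M\ln M/(\ln\ln N)^2)$. ∎
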